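# On minimal stationary LPV representations in innovation form: a short proof of the algebraic conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rouphael, Petreczky and Belkoura gave two algebraic tests for autonomous stationary stochastic LPV state-space representations with affine dependence on an admissible scheduling process. First, a stably invertible representation is in innovation form. Second, for a full rank output, a representation in innovation form is minimal exactly when its matrices define a minimal deterministic system. This paper proves both results directly from the definitions. The proofs use no stochastic realization theorem, Riccati equation or infinite series, and they do not need the additional square integrability hypothesis of the original statements.

## I. Introduction

Subspace methods for *linear parameter-varying* (LPV) systems estimate state-space models from data [12]. As in the time-invariant case [7], many models generate the same output, and one singles out those which are minimal and in innovation form. Both properties are defined through stochastic processes, so tests which involve only matrices are useful.

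Rouphael, Petreczky and Belkoura [1] found such tests for autonomous stationary LPV representations with affine dependence on an admissible scheduling process (*asLPV-SSAs*).

**Contribution.** We give a short, self-contained proof of their main results [1, Theorems 3 and 4, Corollary 1]:

- A stably invertible asLPV-SSA is in innovation form.
- If the output is full rank, an asLPV-SSA in innovation form is minimal if and only if the deterministic system with the same matrices is minimal.

In [1], both statements assume that the output is full rank and satisfies a moment condition called SII. We do not use SII, and we use full rank only for the "if" part of the second statement. The results of [1] on the recursive predictor and the minimization algorithm follow in a few more lines.

**Motivation for a new proof.** The proof of [1, Theorem 4] starts from a rank test for minimality, taken from the realization theory of Petreczky and Vidal [2]. That test concerns an auxiliary deterministic system which realizes the output covariances, and from which a stochastic system is recovered by a Riccati-type recursion. The proof then compares the reachable subspaces of the auxiliary and the original system, using further identities from [2].

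The auxiliary system can be avoided by correlating the output with a past *innovation* instead of a past output. These correlations are determined by the output and the scheduling. Computed in a realization in innovation form, they are its Markov parameters. Computed in any competing realization, they are the Markov parameters of a deterministic system of the competitor's dimension. Hence deterministic minimality implies stochastic minimality. The converse is a Kalman decomposition.

**Related work.** The closest work is [1], and we know of no other proof of its theorems. The later papers [4], [5] treat systems with inputs, and their minimality results also rest on [2].

Several ingredients below are borrowed. Our proof of the first statement follows the plan of [1], which is to drive the state by the output; only the convergence argument differs. Applying the Kalman decomposition of [3] to the stochastic state is taken from the proof of [1, Lemma 2]. It is known that minimization preserves stability [10, Theorem 3].

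Covariances are expressed as Markov parameters in [2], and in [5] for a measured white input. The noise gain is written as a state–innovation covariance in [1]. The step which shortens the proof is to use the innovation in this way for a competing realization, which need not be driven by it.

For time-invariant systems, the link between minimal dimension and the innovation filter is classical [6], [7]. The second moment recursion in Lemma 2 is standard [9]. Lemma 1(a) says that the normalized scheduling variables act as isometries with orthogonal ranges, a structure used for bilinear systems by Frazho [8].

**Outline of the paper.** Sections II and III contain the definitions, which are those of [1]. Section IV states the results, and Section V examines their hypotheses on two examples. The Appendix contains two technical definitions and all the proofs.

## II. Preliminaries

All random variables live on one probability space and are identified if they agree almost surely. Time runs over $\mathbb Z$. We write $L^2$ for the Hilbert space of square integrable real random variables. A random vector belongs to, or is orthogonal to, a subspace of $L^2$ if this holds for each coordinate.

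We study systems

$$
\mathcal S:\quad x(t+1)=\sum_{i\in\Sigma}\big(A_ix(t)+K_iv(t)\big)\mu_i(t),\qquad y(t)=Cx(t)+Fv(t), \tag{1}
$$

where $\Sigma=\{1,\dots,n_\mu\}$. The processes $x$, $v$, $y$ and $\mu$ are the state, noise, output and scheduling. The *dimension* $\dim\mathcal S$ is the size of $x(t)$, and it may be zero.

### A. Admissible scheduling and stationarity

Throughout, $\mu$ is *admissible*, with constants $p_i>0$. This notion and that of a *zero mean wide-sense stationary process with respect to $\mu$* (ZMWSSI) are recalled in Appendix A.

**Notation 1 (Words and products).** Let $\Sigma^*$ be the set of finite words over $\Sigma$, let $\epsilon$ be the empty word, and let $\Sigma^+=\Sigma^*\setminus\{\epsilon\}$. For $w=\sigma_1\cdots\sigma_k$, put $|w|=k$ and

$$
A_w=A_{\sigma_k}\cdots A_{\sigma_1},\qquad p_w=p_{\sigma_1}\cdots p_{\sigma_k},\qquad \mu_w(t)=\mu_{\sigma_1}(t-k+1)\cdots\mu_{\sigma_k}(t).
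$$

Empty products equal $I$ or $1$. For a process $r$, put $z^r_w(t)=r(t-|w|)\mu_w(t-1)/\sqrt{p_w}$. Then

$$
z^r_\epsilon(t)=r(t),\qquad z^r_w(t)\mu_i(t)=\sqrt{p_i}\,z^r_{wi}(t+1). \tag{2}
$$

### B. Stationary LPV representations

A family of square matrices $\{N_i\}_{i\in\Sigma}$ is *stable* if $\sum_i p_iN_i\otimes N_i$ has all its eigenvalues in the open unit disk. Equivalently,

$$
\Big(\sum_{i}p_iN_i\otimes N_i\Big)^k=\sum_{|w|=k}p_w\,N_w\otimes N_w\longrightarrow 0\quad\text{as } k\to\infty. \tag{3}
$$

This property does not depend on the choice of basis.

**Definition 1 (asLPV-SSA).** The system (1) is an *asLPV-SSA* if the following hold.

- **(S1)** The process $[x^T\ v^T]^T$ is ZMWSSI.
- **(S2)** For all $i\in\Sigma$, $w\in\Sigma^+$ and $t$,
$$E[z^x_i(t)z^v_i(t)^T]=0,\qquad E[v(t)z^x_w(t)^T]=0,\qquad E[v(t)z^v_w(t)^T]=0.$$
- **(S3)** The family $\{A_i\}$ is stable.

An asLPV-SSA with output $y$ and scheduling $\mu$ is a *realization* of $(y,\mu)$. It is *minimal* if no realization of $(y,\mu)$, with any noise process and any $F$, has smaller dimension.

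## III. Deterministic representations and innovation form

### A. Deterministic LPV representations

A *dLPV-SSA* is a system of the form (1) with deterministic signals. We identify it with its matrices $\mathcal D=(\{A_i,K_i\}_{i\in\Sigma},C,F)$. Its *sub-Markov parameters* are $F$ and the matrices $CA_wK_i$ for $w\in\Sigma^*$, $i\in\Sigma$. It is *minimal* if no dLPV-SSA of smaller dimension has the same sub-Markov parameters. We write $\mathcal D_{\mathcal S}$ for the dLPV-SSA formed by the matrices of $\mathcal S$.

We recall the Kalman decomposition [3]. Let $R$ be the span of the columns of all the matrices $A_wK_i$. Let $O$ be the linear map $\xi\mapsto(CA_u\xi)_{u\in\Sigma^*}$.

The subspaces $R\cap\ker O$ and $R$ are invariant under every $A_i$. The first lies in $\ker C$, and the second contains the columns of every $K_i$. Extend a basis of the first to one of the second, and then to one of the whole state space. In this basis,

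$$
A_i=\begin{bmatrix}*&*&*\\0&\hat A_i&*\\0&0&*\end{bmatrix},\qquad
K_i=\begin{bmatrix}*\\ \hat K_i\\0\end{bmatrix},\qquad
C=\begin{bmatrix}0&\hat C&*\end{bmatrix}, \tag{4}
$$

and the middle block has size $\dim O(R)$.

### B. Innovation form

Let $\mathcal H_t$ be the closed subspace of $L^2$ spanned by the coordinates of $z^y_w(t)$, $w\in\Sigma^+$. Let $\hat y(t)$ be the coordinatewise orthogonal projection of $y(t)$ onto $\mathcal H_t$. The *innovation process* is $e(t)=y(t)-\hat y(t)$. Both $\mathcal H_t$ and $e$ depend only on $(y,\mu)$.

The pair $(y,\mu)$ is *full rank* if $E[e(t)e(t)^T\mu_i(t)^2]$ is invertible for all $i$ and $t$.

**Definition 2 (Innovation form).** A realization (1) of $(y,\mu)$ is in *innovation form* if $F=I$ and $v=e$.

## IV. Main results: algebraic conditions for innovation form and minimality

**Definition 3 (Stable invertibility).** An asLPV-SSA is *stably invertible* if $F=I$ and the family $\{A_i-K_iC\}$ is stable.

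**Theorem 1 (Innovation form).** *A stably invertible realization of $(y,\mu)$ is in innovation form. Moreover, the filter*

$$
\bar x(t+1)=\sum_{i}\big((A_i-K_iC)\bar x(t)+K_iy(t)\big)\mu_i(t),\qquad \bar x(0)=0,
$$

*satisfies $\bar x(t)-x(t)\to0$ and $C\bar x(t)-\hat y(t)\to0$ in mean square as $t\to\infty$.*

This contains [1, Theorem 3 and Lemma 1]. The latter is printed with $y$ in place of $\hat y$, but the discussion following it shows that $\hat y$ is meant.

**Theorem 2 (Minimality).** *Let $(y,\mu)$ be full rank, and let $\mathcal S$ be a realization of $(y,\mu)$ in innovation form. Then $\mathcal S$ is minimal if and only if $\mathcal D_{\mathcal S}$ is minimal.*

This contains [1, Theorem 4]. Both theorems are proved in Appendix B. Together they immediately give the test of [1, Corollary 1].

**Corollary 1 (Combined test).** *Let $(y,\mu)$ be full rank, and let $\mathcal S$ be a stably invertible realization of it. If $\mathcal D_{\mathcal S}$ is minimal, then $\mathcal S$ is minimal and in innovation form.*

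The same proof justifies the minimization algorithm of [1, Algorithm 2 and Lemma 2]; see Appendix C.

**Corollary 2 (Minimization).** *Under the assumptions of Theorem 2, the matrices $(\{\hat A_i,\hat K_i\},\hat C,I)$ from (4), with noise $e$, form a minimal realization of $(y,\mu)$ in innovation form. It is stably invertible if $\mathcal S$ is.*

**Remark 1 (Scope).** The paper [1] also reviews results of [2] on the existence and uniqueness of innovation forms, and a rank test for arbitrary realizations [1, Theorems 1 and 2]. We neither use nor reprove these.

## V. Examples

In [1], the output is called *SII* if $y(t+|w|)\mu_w(t+|w|-1)$ is square integrable for all $w$ and $t$. The first example shows that removing this hypothesis enlarges the class of systems covered.

**Example 1 (An output which is not SII).** Let $n_\mu=2$ and $\mu_1=1$. Let $\mu_2$ be i.i.d. with mean zero, variance one and infinite fourth moment, so that $p_1=p_2=1$. Let $v$ be i.i.d. standard Gaussian and independent of $\mu$. Take

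$$A_1=A_2=K_1=0,\qquad K_2=\tfrac12,\qquad C=F=1.$$

Then $\sum_ip_i(A_i-K_iC)^2=\tfrac14$, so $e=v$ by Theorem 1, and the output is full rank. Since $CK_2\neq0$, the system is minimal by Theorem 2. However,

$$y(t+1)\mu_2(t)=\tfrac12v(t)\mu_2(t)^2+v(t+1)\mu_2(t)$$

is not square integrable.

**Example 2 (Full rank cannot be dropped from Theorem 2).** Let $n_\mu=1$, $\mu_1=1$, $A_1=0$, $K_1=\tfrac12I_2$ and $C=F=I_2$. Let the first coordinate of $v$ be i.i.d. standard Gaussian and the second be zero.

The system is stably invertible, hence in innovation form. The dLPV-SSA $\mathcal D_{\mathcal S}$ is minimal because $CK_1$ has rank two. But the second state coordinate vanishes and can be deleted, so $\mathcal S$ is not minimal.

## VI. Conclusion

For asLPV-SSAs with admissible scheduling, the tests of [1] follow from a one-step rule for second moments and linear algebra. The test for innovation form needs no further assumption on the output, and the test for minimality needs only full rank.

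## Appendix

### A. Technical definitions

Let $\mathcal F_t^-$ be the $\sigma$-algebra generated by $\{\mu(k)\}_{k<t}$, and let $\delta_{ij}$ be the Kronecker delta.

**Definition 4 (Admissible scheduling [1], [2]).** The process $\mu$ is *admissible* if the following hold for all $t$.

- **(A1)** There are constants $p_i>0$ such that, for $w\in\Sigma^+$, $u\in\Sigma^*$ and $i,j\in\Sigma$,
$$E[\mu_{wi}(t)\mu_{uj}(t)\mid\mathcal F_t^-]=\delta_{ij}\,p_i\,\mu_w(t-1)\mu_u(t-1).$$
Also, $E[\mu_i(t)\mu_j(t)\mid\mathcal F_t^-]=0$ for $i\ne j$.
- **(A2)** There are real constants $\alpha_i$ with $\sum_i\alpha_i\mu_i(t)=1$.
- **(A3)** The processes $\mu_w$, $w\in\Sigma^+$, are jointly wide-sense stationary, and in particular square integrable.

**Definition 5 (ZMWSSI [1], [2]).** A process $r$ is *ZMWSSI* if the following hold.

- **(Z1)** For each $t$, the families $\{r(k)\}_{k\le t}$ and $\{\mu(k)\}_{k\ge t}$ are conditionally independent given $\mathcal F_t^-$.
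- **(Z2)** The processes $z^r_w$, $w\in\Sigma^*$, are zero mean, square integrable and jointly wide-sense stationary.

We use one textbook fact [11, Proposition 6.6]. If the $\sigma$-algebras $\mathcal A$ and $\mathcal B$ are conditionally independent given $\mathcal C$, then $E[\zeta\mid\mathcal A\vee\mathcal C]=E[\zeta\mid\mathcal C]$ for every integrable $\mathcal B$-measurable $\zeta$.

### B. Proofs of Theorems 1 and 2

Given an asLPV-SSA (1), let $\mathcal G_t$ be the $\sigma$-algebra generated by $\mathcal F_t^-$ and $\{x(k),v(k)\}_{k\le t}$. Let $\mathcal L_t$ be the closed subspace of $\mathcal G_t$-measurable elements of $L^2$. By (Z2), it contains $x(t)$, $v(t)$, $y(t)$ and $\mathcal H_t$.

**Lemma 1 (One time step).** *Every asLPV-SSA has the following properties.*

*(a) If $a,b\in\mathcal L_t$, then $a\mu_i(t)\in\mathcal L_{t+1}$ and $E[ab^T\mu_i(t)\mu_j(t)]=\delta_{ij}\,p_i\,E[ab^T]$.*

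*(b) If $a\in\mathcal H_t$ or $a=y(t)$, then $a\mu_i(t)\in\mathcal H_{t+1}$.*

*(c) The noise $v(t)$ is orthogonal to $\mathcal H_t$ and to $x(t)$.*

*Proof.* (a) In (A1), take $u=\epsilon$ and let $w=l$ be a single letter. Multiply by $\alpha_l$ and sum over $l$. By (A2),

$$E[\mu_i(t)\mu_j(t)\mid\mathcal F_t^-]=\delta_{ij}p_i.$$

By (Z1), the same holds with $\mathcal G_t$ in place of $\mathcal F_t^-$. Conditioning the nonnegative variable $\|a\|^2\mu_i(t)^2$ on $\mathcal G_t$ shows that $a\mu_i(t)$ is square integrable, and likewise $b\mu_j(t)$. Hence $ab^T\mu_i(t)\mu_j(t)$ is integrable, and conditioning it on $\mathcal G_t$ gives the formula.

(b) By (2), the claim holds for $a=z^y_w(t)$, $w\in\Sigma^*$. It extends to $\mathcal H_t$ because, by (a), multiplication by $\mu_i(t)$ is continuous on $\mathcal L_t$.

(c) The first claim follows from (S2), since $z^y_w=Cz^x_w+Fz^v_w$. By (a), (2) and (S2),

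$$E[x(t)v(t)^T]=E[z^x_i(t+1)z^v_i(t+1)^T]=0.\qquad\blacksquare$$

**Lemma 2 (Forgetting the initial state).** *Suppose that the state of an asLPV-SSA satisfies*

$$x(t+1)=\sum_i\big(N_ix(t)+K_ir(t)\big)\mu_i(t)$$

*for a stable family $\{N_i\}$ and some process $r$. Let $x_s(t)$, $t\ge s$, solve the same recursion with $x_s(s)=0$. Then $E\|x(t)-x_s(t)\|^2\to0$ as $t-s\to\infty$.*

*Proof.* The difference $d=x-x_s$ satisfies $d(s)=x(s)$ and $d(t+1)=\sum_iN_id(t)\mu_i(t)$. By Lemma 1(a) and induction, $d(t)\in\mathcal L_t$, and $P(t)=E[d(t)d(t)^T]$ satisfies $P(t+1)=\sum_ip_iN_iP(t)N_i^T$. Stacking columns and using the stationarity of $x$, we get

$$\operatorname{vec}P(t)=\Big(\sum_ip_iN_i\otimes N_i\Big)^{t-s}\operatorname{vec}E[x(0)x(0)^T]\longrightarrow0.\qquad\blacksquare$$

**Proof of Theorem 1.** Since $v=y-Cx$, Lemma 2 applies with $N_i=A_i-K_iC$ and $r=y$. By Lemma 1(b) and induction, $x_s(t)\in\mathcal H_t$. Letting $s\to-\infty$ gives $x(t)\in\mathcal H_t$.

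By Lemma 1(c), $v(t)$ is orthogonal to $\mathcal H_t$. Hence $y(t)=Cx(t)+v(t)$ gives $\hat y(t)=Cx(t)$ and $e(t)=v(t)$. The claim about the filter is now Lemma 2 with $s=0$. $\blacksquare$

**Proof of Theorem 2.** We convert stochastic competitors into deterministic ones, and conversely, without increasing the dimension.

*Step 1: If $\mathcal D_{\mathcal S}$ is minimal, then so is $\mathcal S$.*

Let $Q=E[e(0)e(0)^T]$. By Lemma 1(a), $p_iQ=E[e(0)e(0)^T\mu_i(0)^2]$, so $Q$ is invertible. Define random vectors

$$\eta_\epsilon=Q^{-1}e(0),\qquad \eta_{wj}=\eta_w\,\mu_j(|w|)/p_j\qquad(w\in\Sigma^*,\ j\in\Sigma).$$

They depend only on $(y,\mu)$. Since $e(0)-y(0)\in\mathcal H_0$, Lemma 1(b) gives $\eta_w\in\mathcal H_{|w|}$ for all $w\neq\epsilon$.

Let $\mathcal S'$ be any realization of $(y,\mu)$, with its matrices, processes and spaces marked by primes. Then $\eta_w\in\mathcal L'_{|w|}$ for all $w\in\Sigma^*$. Put $G'_w=E[x'(|w|)\eta_w^T]$. The equations of $\mathcal S'$ and Lemma 1(a), applied to $\mathcal S'$, give

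$$
\begin{aligned}
G'_{wj}&=A'_jG'_w+K'_j\,E[v'(|w|)\eta_w^T],\\
E[y(|w|)\eta_w^T]&=C'G'_w+F'\,E[v'(|w|)\eta_w^T].
\end{aligned} \tag{5}
$$

For $w\ne\epsilon$, the noise terms vanish by Lemma 1(c). Therefore

$$
E[y(|iw|)\,\eta_{iw}^T]=C'A'_wG'_i\qquad(i\in\Sigma,\ w\in\Sigma^*). \tag{6}
$$

Now apply this computation to $\mathcal S$ itself, where $v=e$. Here $G_\epsilon=0$ by Lemma 1(c), and $E[v(0)\eta_\epsilon^T]=I$. So the first line of (5) with $w=\epsilon$ gives $G_i=K_i$. The left side of (6) does not depend on the realization, and hence

$$CA_wK_i=C'A'_wG'_i\qquad(i\in\Sigma,\ w\in\Sigma^*).$$

Thus the dLPV-SSA $(\{A'_i,G'_i\},C',I)$ has the sub-Markov parameters of $\mathcal D_{\mathcal S}$ and the dimension of $\mathcal S'$. If $\mathcal D_{\mathcal S}$ is minimal, then $\dim\mathcal S\le\dim\mathcal S'$.

*Step 2: If $\mathcal S$ is minimal, then so is $\mathcal D_{\mathcal S}$.*

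Apply Lemma 2 with $N_i=A_i$ and $r=v$. Each $x_s(t)$ takes its values in $R$, so $x(t)\in R$ almost surely. In the basis (4), the third block of $x(t)$ therefore vanishes, and the middle block $\hat x(t)$ satisfies

$$\hat{\mathcal S}:\quad\hat x(t+1)=\sum_i\big(\hat A_i\hat x(t)+\hat K_iv(t)\big)\mu_i(t),\qquad y(t)=\hat C\hat x(t)+v(t).$$

Conditions (S1) and (S2) hold for $\hat{\mathcal S}$ because $\hat x$ is a constant linear function of $x$. By (4), each $\hat A_w$ is the middle block of $A_w$. So the matrix (3) for $\{\hat A_i\}$ is a submatrix of the one for $\{A_i\}$ and tends to zero, which gives (S3). Thus $\hat{\mathcal S}$ is a realization of $(y,\mu)$ of dimension $\dim O(R)$.

Let $\mathcal D'=(\{A'_i,K'_i\},C',I)$ be any dLPV-SSA with the sub-Markov parameters of $\mathcal D_{\mathcal S}$, and put $O'\xi=(C'A'_u\xi)_{u\in\Sigma^*}$. Column by column,

$$OA_wK_i=(CA_{wu}K_i)_{u\in\Sigma^*}=(C'A'_{wu}K'_i)_{u\in\Sigma^*}=O'A'_wK'_i.$$

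Hence $O(R)$ lies in the image of $O'$, and

$$\dim\hat{\mathcal S}\le\dim\mathcal D'. \tag{7}$$

If $\mathcal S$ is minimal, then $\dim\mathcal D_{\mathcal S}=\dim\mathcal S\le\dim\hat{\mathcal S}\le\dim\mathcal D'$. $\blacksquare$

### C. Proof of Corollary 2

The realization $\hat{\mathcal S}$ of Step 2 has $F=I$ and noise $v=e$, so it is in innovation form. For any realization $\mathcal S'$, Step 1 provides a dLPV-SSA of dimension $\dim\mathcal S'$ to which (7) applies. Hence $\hat{\mathcal S}$ is minimal.

By (4), the matrices $A_i-K_iC$ are block upper triangular with middle blocks $\hat A_i-\hat K_i\hat C$. The submatrix argument of Step 2 therefore shows that $\hat{\mathcal S}$ is stably invertible whenever $\mathcal S$ is. $\blacksquare$
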